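# The optimal convergence exponent of rotated cubature rules for integrands with bounded mixed derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cubature rules that are designed once, for a smooth probability density on the unit cube in a fixed dimension $s\ge2$, and are then rotated together with the density. Such rules arise in the method of Cui, Dick and Pillichshammer for mixtures of hat functions on rotated intervals. Without rotations, their bound on the sampling error, of order $N^{-1}$ up to logarithms, needs only first-order mixed derivatives of the integrand. With rotations it needs all derivatives up to order $s$. We determine how often each variable has to be differentiated.

Suppose that the derivatives of order at most $\alpha$ in each variable and at most $\sigma$ in total are bounded in the supremum norm, where $1\le\alpha\le\sigma\le s\alpha$ are integers. We prove that the best convergence exponent valid uniformly over all rotations is
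$$\min\left\{\frac{\sigma}{s},\ \frac12+\frac{\alpha}{s}\right\}.$$
The lower bound holds for arbitrary nodes in the cube and arbitrary real weights. Rules with positive weights match it up to a factor $N^\varepsilon$, and up to a power of $\log N$ if $\alpha=1$ and $\sigma=s$. For $\sigma=s$, the exponent therefore equals $1$ if and only if $\alpha\ge s/2$.

The rules are obtained by a probabilistic argument from projective images of randomly rotated lattices. Their weights are in general unequal.

**Keywords:** weighted integration, mixed smoothness, rotations, lattices, lower bounds

## 1 Introduction

This paper concerns approximations of the form
$$\int_{[0,1]^s} f(b+Ay)\,\rho(y)\,dy\ \approx\ \sum_{k=1}^N w_k\,f(b+Ay_k), \tag{1}$$
where $\rho$ is a reference probability density, $b\in\mathbb R^s$, and $A$ is an $s\times s$ matrix. The nodes $y_k$ and weights $w_k$ may depend on $\rho$, but not on $A$ or $b$. One reference rule then serves every component of a mixture of affine images of $\rho$.

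Cui, Dick and Pillichshammer [11] approximate a target density by a mixture of products of hat functions, and sample each component with a transformed digital sequence. For later work on quasi-Monte Carlo methods for mixtures see [12, 13]. On axis-parallel intervals, the sampling error in [11] is of order $N^{-1}$, up to logarithms, for a fixed mixture and integrands with bounded first-order mixed derivatives. To follow concentrated targets, the intervals are then rotated. The resulting bound [11, Theorem 4] holds for every rotation, but requires all derivatives of $f$ up to order $s$. This drawback is pointed out in [11, Remark 2]. We ask how much of it can be avoided by a better reference rule.

The difficulty disappears if a new point set may be constructed for each $A$. Every probability measure on a cube admits $N$ points with star discrepancy $O(N^{-1}(\log N)^{s-1/2})$ [1]; see also [16].

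For a fixed point set, the effect of rotations depends on the norm. For the uniform measure, the discrepancy with respect to rotated boxes or half-spaces is at least of order $N^{-1/2-1/(2s)}$, even in quadratic mean [2, 4]. On the other hand, lattices have half-space discrepancy $N^{-1}$, up to logarithms, in the $L_1$ mean over both directions and offsets [5, 10]. Planar lattices can also be adapted to thin sets of directions [6]. The norms in [11] lead to a different quantity, namely an $L_1$ mean over the offsets followed by a supremum over the directions.

The closest results concern the max-sliced Wasserstein distance, which corresponds to Lipschitz integrands of one variable. Bobkov and Götze [7] bound the Wasserstein distance on a ball by a constant times the max-sliced distance to the power $2/(s+2)$. For probability weights this gives the bound $N^{-1/2-1/s}$ in the case $\alpha=1$ of our lower bound, and our proof adapts their Fourier argument. Niles-Weed and Shkrob [14] show that the power is sharp; see also [17]. Their example is a pair of measures concentrated near many thin discs with well-spread normals. The same balance of scales occurs in our construction. Their example does not give a cubature rule for a prescribed density.

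After fixing notation in Section 2, we show in Section 3 that every rule has error at least $cN^{-\gamma}$ for some rotation, where
$$\gamma=\min\left\{\frac{\sigma}{s},\ \frac12+\frac{\alpha}{s}\right\}. \tag{2}$$
Here $\alpha$ limits the order of differentiation in each variable and $\sigma$ limits the total order, with $1\le\alpha\le\sigma\le s\alpha$. The two norms in [11] correspond to $(\alpha,\sigma)=(1,s)$ and $(s,s)$.

The main work is to show that (2) is sharp for smooth $\rho$. Section 4 treats $(\alpha,\sigma)=(1,s)$, with error $O(N^{-1/2-1/s}(\log N)^{s+2})$. An ordinary lattice is unsuitable, because a whole family of parallel hyperplanes can be aligned with it. We therefore use projective images of lattices. In the lattice coordinates, parallel hyperplanes remain flat, but their normal turns as the offset changes. Independently rotated lattices on many small cubes then spread the remaining alignments over all directions.

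In Section 5 we add a smooth partition of unity and a separate rule near the boundary. This gives error $O(N^{-\gamma+\varepsilon})$ for all pairs $(\alpha,\sigma)$.

Finally, in Section 6 we return to mixtures of hat functions. Among the derivatives of total order at most $s$, those with more than $\lceil s/2\rceil$ differentiations in one variable can be dropped, at the cost of a factor $N^\varepsilon$. This threshold cannot be lowered. The dimension is fixed throughout, and we make no claims about the dependence of the constants on $s$.

## 2 Background and notation

### 2.1 Function space setting

Let $s\ge2$ and $W=[0,1]^s$. Unless stated otherwise, $\rho$ is a probability density on $W$ that is the restriction of a $C^\infty$ function on $\mathbb R^s$. The example needed for hat functions is $\rho_*(y)=\prod_{j=1}^s 2y_j$.

For integers $1\le\alpha\le\sigma\le s\alpha$ put
$$\mathcal I=\{\kappa\in\mathbb N_0^s:\ \max_j\kappa_j\le\alpha,\ \ |\kappa|=\kappa_1+\dots+\kappa_s\le\sigma\}.$$
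For continuous $f:\mathbb R^s\to\mathbb R$ define, with weak derivatives,
$$\|f\|_{\alpha,\sigma}=\max_{\kappa\in\mathcal I}\|\partial^\kappa f\|_{L_\infty(\mathbb R^s)}.$$
Apart from the domain, and up to constants depending on $s$ and the coordinate weights, $\|\cdot\|_{1,s}$ is the norm of [11, Section 2.1] and $\|\cdot\|_{s,s}$ is the norm of [11, Theorem 4]. A function on a fixed axis-parallel box extends to $\mathbb R^s$ with comparable norm, by higher-order reflection in each variable.

A *rule with $N$ nodes* is a measure $Q=\sum_{k=1}^Nw_k\delta_{y_k}$ with $y_k\in W$ and $w_k\in\mathbb R$. It is *positive* if all $w_k\ge0$. Its worst-case error for the matrix $A$ is
$$\operatorname{err}_{\alpha,\sigma}(Q,A)=\sup_{\|f\|_{\alpha,\sigma}\le1}\left|\int_W f(Ay)\rho(y)\,dy-\sum_{k=1}^Nw_kf(Ay_k)\right|.$$
The shift $b$ in (1) is absorbed by the translation invariance of the norm. Mollification does not increase the norm, so it suffices to consider $f\in C^\infty$.

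We write $\|A\|$ for the spectral norm, $\nu(g)=\int g\,d\nu$, and $\widehat\nu(\xi)=\int e^{-2\pi \mathrm i\,\xi\cdot y}\,d\nu(y)$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $s,\rho,\alpha,\sigma$ and, when present, $\varepsilon$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. We fix a nonnegative $\varphi\in C^\infty$ with integral one and support in the unit ball, and set $\varphi_\tau=\tau^{-s}\varphi(\cdot/\tau)$.

### 2.2 Discrepancy with respect to a tuple of directions

Let $\Theta=(\theta_1,\dots,\theta_s)$ be a tuple of unit vectors, not necessarily linearly independent, and let $T=[-2s,s]^s$. For a finite signed measure $\nu$ on $W$ define
$$D(\nu,\Theta)=\int_T\big|\nu\big(\{y:\ \theta_j\cdot y>t_j\text{ for all }j\}\big)\big|\,dt .$$
The first part of the next lemma is a form of the Koksma–Hlawka inequality.

**Lemma 1.** *For every smooth $F$ on $T$,*
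$$\left|\int_W F(\theta_1\cdot y,\dots,\theta_s\cdot y)\,d\nu(y)\right|\lesssim D(\nu,\Theta)\max_{\kappa\in\{0,1\}^s}\sup_T|\partial^\kappa F|. \tag{3}$$
*In particular, $|\nu(W)|\lesssim D(\nu,\Theta)$. Moreover,*
$$|D(\nu,\Theta)-D(\nu,\Theta')|\lesssim|\nu|(W)\max_j|\theta_j-\theta_j'|. \tag{4}$$

*Proof.* Let $\eta$ be smooth, equal to one on $[-s,s]^s$, and zero whenever some $t_j\le-2s$. For $x\in[-s,s]^s$ we have
$$F(x)=\int_T\mathbf 1\{t_j<x_j\text{ for all }j\}\,\partial_1\cdots\partial_s(\eta F)(t)\,dt.$$
Substituting $x_j=\theta_j\cdot y$ and integrating against $\nu$ gives (3). For fixed $y$, the indicators belonging to $\Theta$ and $\Theta'$ differ on a set of $t\in T$ of measure $\lesssim\max_j|\theta_j-\theta'_j|$. This gives (4). ∎

## 3 A lower bound for cubature rules on rotated intervals

**Theorem 1.** *Let $\rho$ be a probability density on $W$, not necessarily smooth, that is bounded below by a positive constant on some cube. For every rule $Q$ with $N$ nodes there is a rotation $U\in SO(s)$ such that*
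$$\operatorname{err}_{\alpha,\sigma}(Q,U)\gtrsim N^{-\gamma},$$
*with $\gamma$ as in (2).*

The proof combines the bump functions of Bakhvalov [3] with the Fourier argument of [7].

*Proof.* Let $\nu=\rho\,dy-Q$ and $M=\lceil(2N)^{1/s}\rceil$. Divide a cube on which $\rho\gtrsim1$ into $M^s$ congruent subcubes. At least half of them have no node in their interior. Place a scaled copy of a fixed nonnegative smooth bump inside each of these, and let $g$ be the sum. Then
$$\nu(g)\gtrsim1,\qquad \|\partial^\kappa g\|_\infty\le C_\kappa M^{|\kappa|}\quad\text{for all }\kappa.$$
Taking $f=g$ gives $\operatorname{err}_{\alpha,\sigma}(Q,I)\gtrsim M^{-\sigma}\asymp N^{-\sigma/s}$.

By Plancherel's theorem,
$$\big\|(1+|\xi|/M)^{\alpha+s}\,\widehat g\big\|_2\lesssim1. \tag{5}$$
Since $\|(1+|\xi|/M)^{-s}\|_2\lesssim M^{s/2}$, the Cauchy–Schwarz inequality yields
$$\int(1+|\xi|)^\alpha|\widehat g(\xi)|\,d\xi\lesssim M^{\alpha+s/2}.$$
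On the other hand, $1\lesssim\nu(g)\le\int|\widehat g|\,|\widehat\nu|\,d\xi$. Hence there is a $\xi$ with
$$|\widehat\nu(\xi)|\gtrsim(1+|\xi|)^\alpha M^{-\alpha-s/2}.$$
Choose $U\in SO(s)$ with $U\xi=|\xi|e_1$. The functions $\cos(2\pi|\xi|x_1)$ and $\sin(2\pi|\xi|x_1)$ have norm $\lesssim(1+|\xi|)^\alpha$. For one of them the error under $U$ is at least $|\widehat\nu(\xi)|/2$. Therefore $\operatorname{err}_{\alpha,\sigma}(Q,U)\gtrsim N^{-1/2-\alpha/s}$. ∎

**Remark 1.** The supremum norm is essential for the matching upper bounds. By (5) and the Cauchy–Schwarz inequality,
$$\int|\widehat\nu(\xi)|^2(1+|\xi|)^{-2\alpha}|\xi|^{1-s}\,d\xi\gtrsim M^{-2\alpha-s+1}.$$
In polar coordinates, this says that some one-dimensional projection of $\nu$ has $H^{-\alpha}(\mathbb R)$-norm $\gtrsim M^{-\alpha-(s-1)/2}$. If derivatives are measured in $L_2$, functions of one variable thus force the larger error $N^{-1/2-\alpha/s+1/(2s)}$.

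## 4 Projectively transformed lattices for integrands with bounded first-order mixed derivatives

This section proves the following result.

**Theorem 2.** *Let $\rho$ be smooth as in Section 2.1. For every $N\ge2$ there is a positive rule $Q$ with at most $N$ nodes and total weight one such that*
$$\sup_{\|A\|\le1}\operatorname{err}_{1,s}(Q,A)\lesssim N^{-1/2-1/s}(\log N)^{s+2}.$$

We first study one lattice on the reference cube and then combine many of them.

### 4.1 A single lattice

Consider the mutually inverse projective maps
$$\Phi(y)=\frac{y}{1+y_1},\qquad\Psi(z)=\frac{z}{1-z_1}.$$
The set $\Phi(W)$ is a convex polytope on which $0\le z_1\le1/2$. The Jacobian of $\Psi$ is $J(z)=(1-z_1)^{-s-1}$. For $y\in W$ and $z=\Phi(y)$ we have
$$\theta\cdot y>t\iff(\theta+te_1)\cdot z>t. \tag{6}$$

A *window* is a function $\psi=\int\mathbf 1_B\,dm(B)$, where $m$ is a probability measure on the nondegenerate closed axis-parallel boxes $B\subseteq W$. Let $\psi$ be a window. Let $v\ge0$ be a smooth function on $W$ whose derivatives of orders $0,\dots,s^2$ are $\lesssim1$ in absolute value. Let $L\ge3$ be an integer and put $\Lambda=\log L$.

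For $R\in SO(s)$ and $u\in[0,1)^s$ let $\Gamma=L^{-1}R(\mathbb Z^s+u)$, and define
$$q=L^{-s}\sum_{z\in\Gamma\cap\Phi(W)}J(z)\,(v\psi)(\Psi(z))\,\delta_{\Psi(z)},\qquad \nu=q-v\psi\,dy. \tag{7}$$
Then $q$ is a positive rule with $\lesssim L^s$ nodes, and $|\nu|(W)\lesssim1$.

**Proposition 1.** *There is a probability distribution for $(R,u)$ such that*

(a) $\mathbb E\,D(\nu,\Theta)\lesssim L^{-s}\Lambda^s$ *for every $\Theta$;*

(b) *almost surely,* $\sup_\Theta D(\nu,\Theta)\lesssim L^{-2}\Lambda^{s+1}$.

The projective map is needed for part (b). Without it, the worst direction would in general give order $L^{-1}$.

*Proof.* We begin with $R$ Haar distributed and $u$ uniform and independent of $R$. At the end we condition on an event of probability at least $1/2$.

*Step 1: reduction to the dual lattice.* For a box $B$ and $t\in T$ set
$$P_{B,t}=\Phi(B)\cap\{z:\ (\theta_j+t_je_1)\cdot z>t_j\text{ for all }j\},\qquad h_{B,t}=J\cdot(v\circ\Psi)\,\mathbf 1_{P_{B,t}}.$$
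By (6) and a change of variables,
$$D(\nu,\Theta)\le\int\!\!\int_T\Big|L^{-s}\sum_{z\in\Gamma}h_{B,t}(z)-\int h_{B,t}\Big|\,dt\,dm(B).$$

Write $h=h_{B,t}$ and $P=P_{B,t}$, and let $\tau=L^{-s}$. The difference $|h-h*\varphi_\tau|$ is $\lesssim1$ within distance $\tau$ of $\partial P$. It is $\lesssim\tau$ on the rest of $P$, and zero elsewhere. Poisson summation gives
$$L^{-s}\sum_{z\in\Gamma}(h*\varphi_\tau)(z)-\int h=\sum_{k\in\mathbb Z^s\setminus\{0\}}\widehat h(LRk)\,\widehat\varphi(\tau LRk)\,e^{2\pi \mathrm i\,k\cdot u}.$$
Since $|\widehat h|\lesssim1$ and $|\widehat\varphi(\xi)|\lesssim|\xi|^{-s-1}$, the terms with $|k|>L^{s^2+s}$ contribute $\lesssim L^{-s}$. Put
$$\Xi=\{LRk:\ k\in\mathbb Z^s,\ 0<|k|\le L^{s^2+s}\}.$$

It remains to count the lattice points near $\partial P$. This boundary is contained in the union of $\partial\Phi(B)$ and the sets $\{z\in\Phi(W):\theta_j\cdot z=t_j(1-z_1)\}$. A point $z$ within distance $\tau$ of the $j$th of these sets satisfies $1-z_1\ge1/4$ and $|\theta_j\cdot z-t_j(1-z_1)|\lesssim\tau$. For fixed $z$, this confines $t_j$ to an interval of length $\lesssim\tau$. After integration over $t$, all such points together contribute $\lesssim\tau$. We conclude that
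$$D(\nu,\Theta)\lesssim L^{-s}+Y_0+\int\!\!\int_T\sum_{\xi\in\Xi}|\widehat h_{B,t}(\xi)|\,dt\,dm(B), \tag{8}$$
where
$$Y_0=L^{-s}\int\#\{z\in\Gamma:\operatorname{dist}(z,\partial\Phi(B))\le\tau\}\,dm(B).$$
The variable $Y_0$ does not depend on $\Theta$. Averaging over $u$ turns the normalized count into a volume, so $\mathbb EY_0\lesssim L^{-s}$.

*Step 2: the mean.* If $P$ has empty interior, then $\widehat h=0$. Otherwise its closure is a polytope with at most $3s$ facets. By Lemma 4 in the appendix, $|\widehat h(\xi)|$ is at most a constant times a sum of boundedly many functions
$$M(\xi)=\prod_{j=1}^s(1+|\xi_{V_j}|)^{-1}. \tag{9}$$
Here $V_1\subset\dots\subset V_s=\mathbb R^s$ are subspaces with $\dim V_j=j$ that depend only on $P$, and $\xi_V$ is the orthogonal projection of $\xi$ onto $V$. Moreover, $V_{s-1}=\omega^\perp$ for a facet normal $\omega$ of $P$. In an orthonormal basis adapted to these subspaces, $|\xi_{V_j}|\ge|\xi_j|$.

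The spherical mean of $M$ decreases with the radius. We compare the integer points in each dyadic shell with the volume of the preceding shell, and obtain
$$\mathbb E\sum_{\xi\in\Xi}M(\xi)\lesssim L^{-s}\int_{|\xi|\le L^{s^2+s+1}}\prod_{j=1}^s(1+|\xi_j|)^{-1}\,d\xi\lesssim L^{-s}\Lambda^s.$$
Together with (8), this proves (a) before conditioning.

*Step 3: a bound for all directions.* Consider one function (9), and note that $|\xi_{V_{s-1}}|=\operatorname{dist}(\xi,\mathbb R\omega)$. If this distance is at least $L/4$, the last two factors each gain a factor $L^{-1}$:
$$M(\xi)\lesssim L^{-2}\prod_{j=1}^s(1+|\xi_j|/L)^{-1}.$$
Every cube of side $L$ contains boundedly many points of $\Xi$. These terms therefore sum to $\lesssim L^{-2}\Lambda^s$. The remaining terms sum to at most
$$Z(\omega)=\sum_{\substack{\xi\in\Xi\\ \operatorname{dist}(\xi,\mathbb R\omega)<L/4}}\frac1{|\xi|\,(1+\operatorname{dist}(\xi,\mathbb R\omega))}.$$

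A uniformly distributed point on the sphere of radius $r$ lies within distance $x$ of a given line through the origin with probability $\lesssim(x/r)^{s-1}$. Summing over dyadic $x\in[1,L]$ gives, for every fixed $\omega\neq0$,
$$\mathbb EZ(\omega)\lesssim\sum_{0<|k|\le L^{s^2+s}}\frac{\Lambda L^{s-2}}{(L|k|)^s}\lesssim L^{-2}\Lambda^2. \tag{10}$$

A facet normal of $P$ is either a facet normal of $\Phi(B)$ or a multiple of some $\theta_j+t_je_1$. For the second kind we claim that, for every $R$ and every unit vector $\theta$,
$$\int_{-2s}^sZ(\theta+te_1)\,dt\lesssim L^{-2}\Lambda^3+\Lambda Z(e_1). \tag{11}$$

This is clear if $\theta=\pm e_1$. Otherwise write $\theta=ae_1+be'$, where $b>0$ and $e'$ is a unit vector orthogonal to $e_1$. Decompose $\xi=\xi_1e_1+\xi'e'+\xi''$ orthogonally, and let $d(\xi)=\operatorname{dist}(\xi,\mathbb Re_1)$. For $\omega_t=\theta+te_1$ we have $|\omega_t|\le2s+1$ and
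$$\operatorname{dist}(\xi,\mathbb R\omega_t)^2=|\xi''|^2+\frac{\big(\xi'(a+t)-\xi_1b\big)^2}{|\omega_t|^2}.$$
If $|\xi''|\ge d(\xi)/2$, this distance is at least $d(\xi)/2$. If not, then $|\xi'|\ge d(\xi)/2$, and the distance is $\gtrsim d(\xi)|t-t_0|$ for some $t_0\in\mathbb R$. In both cases, for $\xi\in\Xi$,
$$\int_{-2s}^s\frac{dt}{1+\operatorname{dist}(\xi,\mathbb R\omega_t)}\lesssim\frac{\Lambda}{1+d(\xi)}.$$

Only points with $|\xi''|<L/4$ contribute to the left side of (11). Those with $d(\xi)<L/4$ contribute $\lesssim\Lambda Z(e_1)$. For the others,
$$\frac1{|\xi|(1+d(\xi))}\lesssim\frac{L^{-2}}{(1+|\xi_1|/L)(1+|\xi'|/L)}.$$
Each square of side $L$ in the $(\xi_1,\xi')$-plane corresponds to boundedly many points of $\Xi$ with $|\xi''|<L/4$. The last expression therefore sums to $\lesssim L^{-2}\Lambda^2$. This proves (11).

Combining these estimates with (8), we obtain
$$\sup_\Theta D(\nu,\Theta)\lesssim L^{-2}\Lambda^{s+1}+Y,\qquad Y=Y_0+\Lambda Z(e_1)+\int\sum_{\omega}Z(\omega)\,dm(B),$$
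where $\omega$ runs through the $2s$ facet normals of $\Phi(B)$. The variable $Y$ does not depend on $\Theta$, and $\mathbb EY\lesssim L^{-2}\Lambda^3$ by (10).

We now condition on the event $Y\le2\,\mathbb EY$, which has probability at least $1/2$. This gives (b), since $s+1\ge3$. It at most doubles the expectations in (a). ∎

### 4.2 Combining independently rotated lattices

The mean and the maximum in Proposition 1 differ by a factor of about $L^{s-2}$. This determines how many lattices we use. Put
$$n=\lceil L^{(s-2)/s}\rceil,\qquad K=nL,\qquad\beta=\frac{s}{2s-2}\in(1/2,1].$$
Then
$$L\asymp K^\beta,\qquad n\asymp K^{1-\beta},\qquad L^{s-1}\asymp K^{s/2}. \tag{12}$$
For $s=2$ we have $n=1$, so a single lattice suffices.

**Proposition 2.** *Given $n^s$ pairs $(v_i,\psi_i)$ as in Section 4.1, one can choose lattices $\Gamma_i$ such that the measures $\nu_i$ from (7) satisfy*
$$\sup_\Theta\ n^{-s}\sum_{i=1}^{n^s}D(\nu_i,\Theta)\lesssim L^{-s}\Lambda^{s+2}.$$

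*Proof.* Choose the lattices independently according to Proposition 1. Let $H\asymp L^{-2}\Lambda^{s+1}$ be the bound in part (b). For fixed $\Theta$, the variables $X_i=D(\nu_i,\Theta)/H$ lie in $[0,1]$, so $\mathbb Ee^{X_i}\le e^{2\mathbb EX_i}$. By Markov's inequality,
$$\mathbb P\Big(\sum_iX_i\ge2\sum_i\mathbb EX_i+x\Big)\le e^{-x}.$$
The set of tuples $\Theta$ has an $L^{-s}$-net with $e^{O(\Lambda)}$ elements. Take $x$ to be a sufficiently large constant times $\Lambda$. Then, with positive probability, every $\Theta$ in the net satisfies
$$\sum_iD(\nu_i,\Theta)\lesssim n^sL^{-s}\Lambda^s+L^{-2}\Lambda^{s+2}\lesssim n^sL^{-s}\Lambda^{s+2},$$
where we used $n^s\ge L^{s-2}$. By (4), the bound extends to all $\Theta$. ∎

*Proof of Theorem 2.* Let $\ell=1/n$, and divide $W$ into the $n^s$ cubes $S_i(W)$, where $S_i(y)=b_i+\ell y$. Apply Proposition 2 with $v_i=\rho\circ S_i$ and $\psi_i=\mathbf 1_W$.

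Rescale each $q_i$ to a positive rule $q_i'$ of mass $\int_Wv_i$. If $q_i=0$, take a single node instead. In both cases $q_i'-q_i$ has total variation $|\nu_i(W)|$. Define $Q$ by
$$Q(g)=\ell^s\sum_iq_i'(g\circ S_i).$$
It is positive, has total weight one, and has $\lesssim K^s$ nodes.

Let $\|A\|\le1$ and $\|f\|_{1,s}\le1$. Write the rows of $A$ as $\lambda_j\theta_j$, with $0\le\lambda_j\le1$ and $|\theta_j|=1$. Then $f(AS_i(y))-f(Ab_i)=F_i(\theta_1\cdot y,\dots,\theta_s\cdot y)$, where
$$F_i(t)=f\big(Ab_i+\ell(\lambda_1t_1,\dots,\lambda_st_s)\big)-f(Ab_i).$$
We have $\sup_T|\partial^\kappa F_i|\lesssim\ell$ for all $\kappa\in\{0,1\}^s$, including $\kappa=0$. The rule $q_i'$ is exact for constants. By Lemma 1, its error for $f\circ A\circ S_i$ is therefore
$$\lesssim\ell D(\nu_i,\Theta)+\ell|\nu_i(W)|\lesssim\ell D(\nu_i,\Theta).$$
The tuple $\Theta$ is the same for all $i$. Proposition 2 and (12) give
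$$\operatorname{err}_{1,s}(Q,A)\lesssim\ell L^{-s}\Lambda^{s+2}\asymp K^{-1-s/2}\Lambda^{s+2}.$$

For large $N$, choose the largest $L$ for which the bound on the number of nodes is at most $N$. Then $K^s\asymp N$, and the result follows. For bounded $N$, one node of weight one suffices. ∎

## 5 Cubature for integrands of higher smoothness via a partition of unity

To benefit from higher smoothness, the rule must be almost exact for frequencies well below $K$. The sharp interfaces between the cubes in Section 4 are an obstacle to this. We therefore smooth them, and treat a thin layer along $\partial W$ separately.

We keep $L,n,K,\Lambda$ as above. Fix $0<\varepsilon<1/4$, put $\delta=K^{\varepsilon-1}$, and assume that $K$ is large. By (12), $\delta n\to0$ as $K\to\infty$.

### 5.1 The rule in the interior

Divide $[2\delta,1-2\delta]^s$ into $n^s$ congruent cubes $C_i$, and put
$$\chi_i=\mathbf 1_{C_i}*\varphi_\delta,\qquad\chi=\sum_i\chi_i.$$
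Then $0\le\chi\le1$, and $\chi=1$ on $[3\delta,1-3\delta]^s$.

Now let $\ell=(1-4\delta)/n+4\delta\asymp1/n$. Let $S_i(y)=b_i+\ell y$ map $W$ onto the cube of side $\ell$ concentric with $C_i$. This cube lies in $W$ and contains the support of $\chi_i$ in its interior. The function $\psi_i=\chi_i\circ S_i$ is a window, because $\chi_i$ is an average of indicators of translates of $C_i$.

Apply Proposition 2 to these windows and $v_i=\rho\circ S_i$. Define
$$Q_{\rm int}(g)=\ell^s\sum_iq_i(g\circ S_i),\qquad\nu_{\rm int}=Q_{\rm int}-\rho\chi\,dy.$$
Then $\nu_{\rm int}(g)=\ell^s\sum_i\nu_i(g\circ S_i)$ and $|\nu_{\rm int}|(W)\lesssim1$.

**Lemma 2.** (a) *For smooth $f$ and $\|A\|\le1$,*
$$|\nu_{\rm int}(f\circ A)|\lesssim L^{-s}\Lambda^{s+2}\max_{\kappa\in\{0,1\}^s}\ell^{|\kappa|}\|\partial^\kappa f\|_\infty.$$
(b) *If $\|\partial^\kappa g\|_\infty\le C_\kappa\delta^{-|\kappa|}$ for all $\kappa$, then $|\nu_{\rm int}(g)|\lesssim K^{-\sigma}$. The constant also depends on finitely many of the $C_\kappa$.*

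*Proof.* For (a), write the rows of $A$ as before. Apply (3) to $F(t)=f(Ab_i+\ell(\lambda_1t_1,\dots,\lambda_st_s))$ and use Proposition 2.

For (b), let $h(z)=J(z)\,(g\rho\chi_i)(S_i(\Psi(z)))$ on $\Phi(W)$, and extend $h$ by zero. This function is smooth on $\mathbb R^s$. Its derivatives of any fixed order $p$ are $\lesssim(\ell/\delta)^p\asymp(LK^{-\varepsilon})^p$. For $p>s$, Poisson summation gives
$$|\nu_i(g\circ S_i)|\le\sum_{k\ne0}|\widehat h(LR_ik)|\lesssim K^{-\varepsilon p}\sum_{k\ne0}|k|^{-p}\lesssim K^{-\varepsilon p}.$$
Choose $p\ge\sigma/\varepsilon$ and sum over $i$. ∎

### 5.2 The rule in the boundary layer

For the remaining measure $\rho(1-\chi)\,dy$ we use independent local rules with prescribed moments. This device goes back to Bourgain and Lindenstrauss [8].

**Lemma 3.** *There is a positive rule $Q_{\rm bd}$ with $\lesssim K^s$ nodes such that $\nu_{\rm bd}=Q_{\rm bd}-\rho(1-\chi)\,dy$ satisfies $|\nu_{\rm bd}|(W)\le2$ and*
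$$|\widehat\nu_{\rm bd}(\xi)|\lesssim K^{\varepsilon-(s+1)/2}\min\Big\{1,\frac{1+|\xi|}K\Big\}^\sigma\qquad\text{for }|\xi|\le K^{\sigma+2}.$$

*Proof.* Divide $W$ into $K^s$ closed cubes $c$ of side $1/K$, and let $\mu_c$ be the restriction of $\rho(1-\chi)\,dy$ to $c$. Only $\lesssim\delta K^s$ of these measures are nonzero, and each has mass $\lesssim K^{-s}$.

Let $d_0$ be the dimension of the space of polynomials of degree less than $\sigma$. Consider the positive measures on $c$ that agree with $\mu_c$ on this space. They form a convex, weak\* compact, metrizable set. Its extreme points are supported on at most $d_0$ points. Indeed, a measure with larger support splits into $d_0+1$ nonzero pieces on disjoint sets. Their moment vectors are linearly dependent, so the measure can be perturbed in two opposite directions within the set.

Choquet's theorem [15] states that every point of a metrizable compact convex set in a locally convex space is the barycentre of a probability measure on the extreme points. Hence there are independent random positive rules $q_c$, each with at most $d_0$ nodes in $c$, that have the prescribed moments and satisfy $\mathbb Eq_c=\mu_c$. Let $Q_{\rm bd}=\sum_cq_c$.

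By Taylor's theorem,
$$|\widehat q_c(\xi)-\widehat\mu_c(\xi)|\lesssim K^{-s}\min\{1,|\xi|/K\}^\sigma.$$
The ball $|\xi|\le K^{\sigma+2}$ has a $K^{-\sigma-s}$-net with $e^{O(\Lambda)}$ points. Apply Hoeffding's inequality to real and imaginary parts and take a union bound. With positive probability,
$$|\widehat\nu_{\rm bd}(\xi)|\lesssim(\delta K^{-s}\Lambda)^{1/2}\min\{1,|\xi|/K\}^\sigma$$
on the whole net. Since $\widehat\nu_{\rm bd}$ has Lipschitz constant $\lesssim1$, the assertion follows. ∎

### 5.3 The combined rule

**Theorem 3.** *Let $\rho$ be smooth as in Section 2.1, let $1\le\alpha\le\sigma\le s\alpha$ be integers, and let $\varepsilon>0$. For every $N\ge1$ there is a positive rule $Q$ with at most $N$ nodes such that*
$$\sup_{\|A\|\le1}\operatorname{err}_{\alpha,\sigma}(Q,A)\lesssim N^{-\gamma+\varepsilon},$$
*with $\gamma$ as in (2). The rule does not depend on $\alpha$.*

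*Proof.* Let $Q=Q_{\rm int}+Q_{\rm bd}$ and $\nu=Q-\rho\,dy=\nu_{\rm int}+\nu_{\rm bd}$. Let $f$ be smooth with $\|f\|_{\alpha,\sigma}\le1$, and let $\|A\|\le1$. We show that
$$|\nu(f\circ A)|\lesssim K^{-s\gamma+(\sigma+1)\varepsilon}. \tag{13}$$
The theorem follows by choosing $K^s\asymp N$ as before and decreasing $\varepsilon$.

*Step 1: dyadic decomposition.* Multiply $f$ by a fixed smooth cutoff that equals one on the ball of radius $\sqrt s$. This ball contains $AW$, so the error is unchanged. Since $\mathcal I$ is downward closed, we now have $\|\partial^\kappa f\|_p\lesssim1$ for $\kappa\in\mathcal I$ and $p\in\{2,\infty\}$.

Take a standard smooth dyadic partition of unity $(\eta_m)_{m\ge0}$ on $\mathbb R$. Here $\eta_0$ is supported in $[-2,2]$, and $\eta_m$ is supported in $2^{m-1}\le|x|\le2^{m+1}$ for $m\geq1$. For $\mathbf m\in\mathbb N_0^s$ define $f_{\mathbf m}$ by
$$\widehat f_{\mathbf m}(\xi)=\widehat f(\xi)\prod_j\eta_{m_j}(\xi_j),$$
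and write $K_j=2^{m_j}$. Then $f=\sum_{\mathbf m}f_{\mathbf m}$ uniformly.

For $m\ge1$, the inverse Fourier transform of $\eta_m(x)x^{-k}$ has $L_1$-norm $\lesssim2^{-mk}$. We use this in the coordinates with $m_j\ge1$, and use no derivative in the others. This gives
$$\|f_{\mathbf m}\|_p\lesssim\prod_jK_j^{-\kappa_j}\qquad(\kappa\in\mathcal I,\ p\in\{2,\infty\}). \tag{14}$$
By Bernstein's inequality, each differentiation of $f_{\mathbf m}$ in $x_j$ costs a factor $\lesssim K_j$.

In particular, $\|f_{\mathbf m}\|_\infty\lesssim1/\max_jK_j$. The pieces with $\max_jK_j>K^{\sigma+1}$ therefore contribute $\lesssim K^{-\sigma}\le K^{-s\gamma}$ in total. Only $\lesssim\Lambda^s$ pieces remain.

Fix one of them. All estimates below are symmetric in the coordinates, so assume $K_1\ge\dots\ge K_s$. From now on let $\kappa\in\mathcal I$ be defined by
$$\kappa_1+\dots+\kappa_d=\min\{d\alpha,\sigma\}\qquad(1\le d\le s).$$
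Thus $\kappa$ is nonincreasing, $\kappa_1=\alpha$ and $|\kappa|=\sigma$.

Suppose that $K_j>K$ for some $j$ with $\kappa_j=0$. Then $K_i>K$ whenever $\kappa_i>0$, so $\|f_{\mathbf m}\|_\infty\lesssim K^{-\sigma}$ by (14). This suffices for such a piece. We may therefore assume that
$$K_j>K\ \Longrightarrow\ \kappa_j\ge1. \tag{15}$$
Write $\min\{K_j,K\}=K^{a_j}$, so that $1\ge a_1\ge\dots\ge a_s\ge0$.

*Step 2: the interior.* If $K_1\le1/\delta$, then Lemma 2(b) gives $|\nu_{\rm int}(f_{\mathbf m}\circ A)|\lesssim K^{-\sigma}$.

Otherwise $a_1\ge1-\varepsilon$. Lemma 2(a) and (14) give
$$|\nu_{\rm int}(f_{\mathbf m}\circ A)|\lesssim\Lambda^{s+2}\prod_jK_j^{-\kappa_j}\,\frac{n+K_j}K.$$
By (15), replacing $K_j$ by $K^{a_j}$ does not decrease the right side. By (12) and $\beta\le1$,
$$\frac{n+K^{a_j}}K\lesssim K^{-\beta}+K^{-(1-a_j)}\lesssim K^{-\beta(1-a_j)}.$$
The bound is thus $\lesssim\Lambda^{s+2}K^{-E(a)}$, where
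$$E(a)=\sum_j\kappa_ja_j+\beta\sum_j(1-a_j).$$

The function $E$ is affine. The vertices of the simplex $1=a_1\ge\dots\ge a_s\ge0$ consist of $d$ ones followed by $s-d$ zeros, for $1\le d\le s$. At such a vertex,
$$E=\min\{d\alpha,\sigma\}+\beta(s-d).$$
This is concave in $d$. It equals $\alpha+s/2$ at $d=1$ and $\sigma$ at $d=s$. Hence $E\ge s\gamma$ on the simplex. Raising $a_1$ to one increases $E$ by at most $\alpha\varepsilon$, so
$$|\nu_{\rm int}(f_{\mathbf m}\circ A)|\lesssim\Lambda^{s+2}K^{-s\gamma+\alpha\varepsilon}. \tag{16}$$

*Step 3: the boundary layer.* Fourier inversion gives
$$\nu_{\rm bd}(f_{\mathbf m}\circ A)=\int\widehat f_{\mathbf m}(\xi)\,\widehat\nu_{\rm bd}(-A^\top\xi)\,d\xi.$$
The support of $\widehat f_{\mathbf m}$ has volume $\lesssim\prod_jK_j$. On it we have $|A^\top\xi|\le2\sqrt s\,K_1\le K^{\sigma+2}$. The Cauchy–Schwarz inequality, (14) with $p=2$, and Lemma 3 yield
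$$|\nu_{\rm bd}(f_{\mathbf m}\circ A)|\lesssim K^{\varepsilon-(s+1)/2}\min\{1,K_1/K\}^\sigma\prod_jK_j^{1/2-\kappa_j}.$$
By (15), this is at most $K^{\varepsilon-E'(a)}$, where
$$E'(a)=\sum_j\kappa_ja_j+\frac12\sum_j(1-a_j)+\frac12+\sigma(1-a_1).$$

We minimize $E'$ over the simplex $1\ge a_1\ge\dots\ge a_s\ge0$. At the vertex $0$ it exceeds $\sigma$. At the vertex with $d\ge1$ ones it equals
$$\min\{d\alpha,\sigma\}+\frac{s-d+1}2.$$
This is concave in $d$, with values $\alpha+s/2$ at $d=1$ and $\sigma+1/2$ at $d=s$. Hence $E'\ge s\gamma$, and
$$|\nu_{\rm bd}(f_{\mathbf m}\circ A)|\lesssim K^{-s\gamma+\varepsilon}. \tag{17}$$

Summing (16) and (17) over the $\lesssim\Lambda^s$ pieces proves (13). ∎

## 6 Mixtures of hat functions on rotated intervals

Let $\phi$ be a convex combination of $r$ densities, each of which is a product of normalized hat functions in its own orthonormal coordinate system. The hats may be asymmetric or one-sided, as in [11, Section 4.3]. Assume that the sides of their supports have length at most $H$, where $H\ge1$. The approximations in [11, Section 5.3] are of this form.

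**Corollary 1.** *Let $\overline\pi$ be a probability density, let $N\ge2^{s+1}r$, and let $\varepsilon>0$. There is a positive cubature formula $\mathcal A$ with at most $N$ nodes such that*
$$\left|\int f\,\overline\pi\,dx-\mathcal A(f)\right|\le\|f\|_\infty\|\overline\pi-\phi\|_{L_1}+C_{s,\varepsilon}\,H^s\,\|f\|_{\lceil s/2\rceil,\,s}\Big(\frac rN\Big)^{1-\varepsilon}.$$
*It consists of affine copies of one reference rule, which does not depend on the rotations. For $s=2$, it can be chosen so that the last term is replaced by*
$$C\,H^2\,\|f\|_{1,2}\,\frac rN\Big(\log\frac Nr\Big)^4.$$

*Proof.* A normalized hat function is a convex combination of at most two affine images of the density $2y$ on $[0,1]$. Hence $\phi$ is a convex combination of at most $2^sr$ images of $\rho_*$ under maps $y\mapsto b+HAy$ with $\|A\|\le1$.

On each image use the rule of Theorem 3 for $\rho_*$, with $\lfloor N/(2^sr)\rfloor$ nodes, $\alpha=\lceil s/2\rceil$ and $\sigma=s$. For these parameters $\gamma=1$. The function $x\mapsto f(b+Hx)$ has norm at most $H^s\|f\|_{\alpha,s}$. Averaging the errors with the mixture weights gives the second term. The first term accounts for replacing $\overline\pi$ by $\phi$. For $s=2$, use Theorem 2 instead. ∎

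**Remark 2.** The order $\lceil s/2\rceil$ cannot be lowered, even for a single hat. Apply Theorem 1 to a product hat density, with $\sigma=s$ and $\alpha<s/2$. Every rule chosen before the rotation then has error $\gtrsim N^{-1/2-\alpha/s}$ for some rotation, and $1/2+\alpha/s<1$. This includes the transformed digital sequences of [11], for every choice of generating matrices. First-order mixed derivatives therefore give the exponent $1$ uniformly over rotations in dimension two, and in no higher dimension.

## Appendix A Auxiliary results

The following estimate comes from the usual repeated application of the divergence theorem; compare [9]. We include the proof because we need a smooth weight and constants that are uniform in the polytope. For a face $F$, let $\xi_F$ be the orthogonal projection of $\xi$ onto the linear space parallel to $F$.

**Lemma 4.** *Let $P\subseteq[0,1]^s$ be an $s$-dimensional convex polytope with at most $3s$ facets. Let $G$ be smooth on $P$. Then*
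$$\left|\int_PG(z)e^{-2\pi \mathrm i\,\xi\cdot z}\,dz\right|\le C_s\|G\|_{C^{s^2}(P)}\sum_{F_1\subset\dots\subset F_s=P}\ \prod_{j=1}^s(1+|\xi_{F_j}|)^{-1},$$
*where the sum runs over the chains of faces with $\dim F_j=j$. The number of chains is bounded in terms of $s$.*

*Proof.* The number of faces and their volumes are bounded in terms of $s$. Put $I_F(G)=\int_FG(z)e^{-2\pi \mathrm i\,\xi\cdot z}$, with integration against surface measure on $F$. We prove the corresponding estimate for every face $F$ of dimension $d$, with the $C^{d^2}$-norm, by induction on $d$.

The case $d=0$ is trivial. So is the case $|\xi_F|\le1$, since then every factor is at least $1/2$. Otherwise let $\zeta=\xi_F/|\xi_F|$. The divergence theorem on $F$ gives
$$2\pi \mathrm i\,|\xi_F|\,I_F(G)=I_F(\partial_\zeta G)-\sum_{F'}(\zeta\cdot\omega_{F'})\,I_{F'}(G),$$
where $F'$ runs through the facets of $F$ and $\omega_{F'}$ is the outer unit normal within $F$. Applying this identity $d$ times, we obtain
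$$|I_F(G)|\lesssim|\xi_F|^{-d}\|G\|_{C^d}+|\xi_F|^{-1}\sum_{F'}\sum_{k=0}^{d-1}|I_{F'}(\partial_\zeta^kG)|.$$
For any chain ending in $F$ we have $|\xi_{F_j}|\le|\xi_F|$, so the first term has the required bound. The induction hypothesis applies to the other terms, because $(d-1)+(d-1)^2\le d^2$. ∎
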